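# The Optimal Trade-off Between Privacy, Replication, and Rounds in Privacy-Flexible Federated Learning with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-flexible federated learning, a fraction $c$ of the data is non-private and may be copied to $d$ other clients before training. Each client straggles with probability $p$ in every round. We determine how many rounds such sharing can save. For $N$ clients with $n$ examples each, arbitrarily non-IID data, and regularized smooth convex losses with condition number $\kappa$, the optimal number of rounds for $c\le 1/2$ is, up to logarithmic factors,
$$\frac1{1-p}+\sqrt{\frac{\kappa}{1+dcn}}+\frac1{1-p}\sqrt{\frac{\kappa}{N(1+cn)}}.$$
Random sharing with a new training scheme attains this bound. The converse holds in high dimension for every data placement and every encoding with polynomial-length messages. As consequences, we find the least amount of sharing that reaches the limiting speed of IID data, and we show that replication stops reducing the straggler penalty once half of the data is private. We also prove that, with at least logarithmically many clients, synthetic examples are no better than random raw examples in the worst case.

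## I. Introduction

Federated learning (FL) trains a common model on data held by many clients, with a central server coordinating the work [2]. Training proceeds in communication rounds, and their number is usually the main cost. The server cannot decide where the data resides, so the local datasets are generally not independent and identically distributed (IID).

Two families of remedies for non-IID data have been studied. *Algorithm-based* methods add proximal terms or control variates to the local problems [3], [4]. They can save many rounds when the local losses are already similar [5], [6]. *Data-driven* methods create similarity by sharing a few raw examples [7] or synthetic examples [8], [9]. Their observed gains are large, but the available guarantees are modest. For instance, Li et al. [9] show that shuffling a fraction $c$ of the data multiplies the gradient dissimilarity by at most $(1-c)^2$, which is a constant factor for $c\le1/2$.

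A second obstacle is that many clients, called stragglers, fail to answer in any given round. Gradient coding replicates the data so that the server can recover or estimate the full gradient from the remaining clients [10], [11]. It presupposes that all of the data may be copied.

Makkonen, Niemelä, Hollanti, and Kas Hanna [1] connected the two problems through *privacy-flexible* FL. They share a non-private fraction $c$ of the data with $d$ random clients and apply an approximate gradient code. They prove that label heterogeneity decreases and, under an assumption on gradient alignment, that the variance of one gradient estimate decreases. Their simulations suggest that enough sharing restores IID-like convergence. This leaves open the central question about the model: what is the fastest possible training for given $c$, $d$, and $p$?

The closest earlier results address parts of this question. Write $q=1-p$.

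- Without sharing, mini-batch Katyusha [12] gives $\tilde O(1/q+\sqrt\kappa+\sqrt{\kappa/N}/q)$ rounds.
- Without stragglers, Lee et al. [13] obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds by giving each machine $\Omega(n)$ additional random examples.
- Jin et al. [14] show that $s$ random examples and $\tilde O(1+\sqrt{\kappa/s})$ full gradients suffice. In the present model this gives $\tilde O((1+\sqrt{\kappa/(dcn)})/q)$ rounds.

The related lower bounds [13], [15], [16] restrict the operations of the algorithm or its access to the losses. They therefore do not apply to general codes.

In this work, we answer the question for convex losses, up to logarithmic factors. Theorem 1 gives a scheme that can be polynomially faster than all of the above methods that apply to the model. Theorem 2 proves it optimal, even against protocols that inspect all of the data before deciding what to share and where to store it. Theorem 3 proves the same dependence on the privacy budget for arbitrary synthetic data.

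## II. Preliminaries

### A. Notation

Let $[N]=\{1,\dots,N\}$, and let $\|\cdot\|$ be the Euclidean norm. A function is $\gamma$-smooth if its gradient is $\gamma$-Lipschitz. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2N\kappa D/\varepsilon)$, where $D$ is the model dimension and $\varepsilon$ is the accuracy. The letter $C$ denotes a sufficiently large absolute constant.

### B. System Model

Each of $N\ge2$ clients owns $n$ examples, and $M=Nn$. Example $j$ has a convex, $1$-smooth loss $f_j:\mathbb R^D\to\mathbb R$ with $\|\nabla f_j(0)\|\le1$. For $\kappa\ge1$, the goal is to approximate the minimizer $\beta^*$ of
$$\mathcal L(\beta)=f(\beta)+\frac{\|\beta\|^2}{2\kappa},\qquad f=\frac1M\sum_{j=1}^Mf_j .$$
We assume no relation between the data of different clients.

Let $c\in[0,1]$ and $d\in[N-1]$. As in [1], we take $m=cn$ to be an integer. A *placement* specifies which examples each client stores after the offline sharing. It is *$(c,d)$-admissible* if at most $cM$ examples are copied and no client receives more than $dm$ copies. Privacy here means that the other examples are never copied. We make no claim of differential privacy.

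Training takes $R$ rounds. In each round the server broadcasts a message, and each client is *active* with probability $q=1-p>0$, independently across clients and rounds. The active clients reply simultaneously with $B$ bits each. A reply may be any function of the client's stored examples, the placement, shared random coins, and all earlier messages. The server stores no examples and finally outputs a model $\hat\beta$. For $\varepsilon\in(0,1)$, a protocol is *$\varepsilon$-accurate* if $\|\hat\beta-\beta^*\|\le\varepsilon$ with probability at least $2/3$ on every instance.

Our results are expressed through
$$\Gamma=\frac1q+\sqrt{\frac{\kappa}{1+dm}}+\frac1q\sqrt{\frac{\kappa}{N(1+m)}}. \tag{1}$$

## III. Proposed Scheme

The scheme uses the private data only for occasional full gradients. Between two full gradients, the active clients optimize a surrogate built from the shared examples. We need the shared examples to be representative, since they could otherwise all have zero loss.

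**Assumption 1.** Each example is non-private with probability $c$, independently of the other examples and of the losses.

If $dm<6\ln(40N)$, the scheme shares nothing and runs mini-batch Katyusha [12] on the clients' average losses. We now describe the remaining case.

### A. Randomized Data Sharing

Following [1], each non-private example is assigned to each other client independently with probability $d/(N-1)$. We thin this assignment into $S=\lceil C\log(2\kappa D/\varepsilon)\rceil$ independent samples.

For each $s\in[S]$, mark each example $j$ with probability $c/(2S)$, and mark each example–client pair $(j,i)$ with probability $d/(NS)$. All marks are independent. An example is marked at least once with probability at most $c$, and a pair with probability at most $d/N$. The marks can therefore be coupled with the assignment so that only non-private examples are marked, and their marked clients are recipients or the owner. Each owner can do this locally.

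Let $r=\max\{1,\lfloor d/S\rfloor\}$. Example $j$ is *selected* in sample $s$ if it is marked and has at least $r$ marked clients. In that case $A_j^s$ is a uniformly random set of $r$ of these clients. Otherwise $A_j^s=\emptyset$. Let $\rho$ be the selection probability.

Only the copies required by the sets $A_j^s$ are transmitted. If they would exceed the budget, the scheme aborts, and we count this as a failure.

### B. Training

Set
$$\lambda=\max\Big\{\frac1\kappa,\frac{48}{\rho M}\Big\},\qquad \nu=\lambda+\frac1\kappa,\qquad \gamma=\frac{48}{\rho nr}+4\lambda,\qquad \sigma=\frac{\gamma\nu}{\gamma-\nu}.$$

*Inner loop.* Given a point $y$, the inner loop approximates
$$\operatorname{prox}(y)=\arg\min_\beta\ \mathcal L(\beta)+\tfrac\lambda2\|\beta-y\|^2 .$$
Put $z=\lambda y/\nu$ and $\Pi(x)=x+\frac\sigma\gamma(x-z)$. Starting from $w=y$, perform the following stage for $s=1,\dots,S$.

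1. The server collects $\nabla f(w)$ from all clients and broadcasts it.
2. Client $i$ forms
$$G_i(u)=\langle\nabla f(w),u\rangle+\frac1{\rho nr}\sum_{j:\,i\in A_j^s}\big(f_j(u)-\langle\nabla f_j(w),u\rangle\big),$$
$$\phi_i(x)=\min_u\ G_i(u)+\tfrac\gamma2\|u-x\|^2 .$$
The function $\phi_i$ is convex and $\gamma$-smooth. Its gradient is $\gamma(x-u)$, where $u$ attains the minimum.
3. Using the active clients as mini-batches, the server runs Katyusha on
$$\Phi(x)=\frac1N\sum_i\phi_i(x)+\frac\sigma2\|x-z\|^2 .$$
It starts at $\Pi^{-1}(w)$ and runs long enough to divide the expected optimality gap by $128\kappa^2$. It then replaces $w$ by $\Pi(x)$, where $x$ is the output.

*Outer loop.* Let
$$g=\frac1{1+\lambda\kappa},\qquad K=\Big\lceil\frac2{\sqrt g}\ln\frac{4\kappa}\varepsilon\Big\rceil,\qquad \eta=\frac{\varepsilon}{8\kappa\lambda K\sqrt D}.$$
Start from $\beta_0=y_0=0$. For $t=1,\dots,K$, run the inner loop at $y_{t-1}$. Round its output to a grid of width $\eta$ with a fresh uniformly random shift, and call the result $\beta_t$. Then set
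$$y_t=\beta_t+\frac{1-\sqrt g}{1+\sqrt g}(\beta_t-\beta_{t-1}).$$
The final model is $\beta_K$. Every outer iteration uses the same $S$ samples.

The gradient correction in $G_i$ comes from [5], [17], and the outer loop is an accelerated proximal point method as in [18]. The idea of reusing samples by perturbing accurate solutions is due to Jin et al. [14]. We implement it by random rounding as in [19]. The new component is the surrogate $\Phi$. We analyze it by applying a stability argument, in the spirit of [20], to all $N$ local models at once. The proof of the next theorem is in Appendix A.

**Theorem 1.** *Under Assumption 1, the scheme uses a $(c,d)$-admissible placement and is $\varepsilon$-accurate after $\tilde O(\Gamma)$ rounds. Each message consists of $O(1)$ vectors in $\mathbb R^D$, with $\operatorname{poly}(M,\kappa,\log(D/\varepsilon))$ bits per coordinate.*

The three terms of (1) have separate meanings. The first is the time needed to hear from a given client. The second shows that the $dm$ examples received by *one* client divide the condition number by $dm$. The third is the remaining cost of straggling, and it is governed by the *total* number $Nm$ of non-private examples.

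For constant $q$, the bound agrees with the one that follows from [14]. The difference appears when participation is low. For example, let $d=1$, $m=N$, $q=N^{-1/2}$, and $\kappa\ge N^2$. Both [12] and [14] give $\tilde O(\sqrt\kappa)$ rounds, whereas Theorem 1 gives $\tilde O(\sqrt{\kappa/N})$.

## IV. Converse Results

### A. Raw Data Sharing

One might hope to improve on Theorem 1 by choosing the shared examples carefully, by placing them according to a design, or by using a better code. The next theorem rules out all three in the worst case. It is proved in Appendix B, together with its corollaries.

**Theorem 2.** *Let $c\le1/2$ and $\varepsilon\le\frac1{50}\min\{1,\kappa/M\}$. There is a fixed polynomial such that, for every $B\ge1$ and every $D\ge\operatorname{poly}(M,\kappa,1/q)\log(2B)$, each $\varepsilon$-accurate protocol with a $(c,d)$-admissible placement satisfies*
$$R\ge\frac1C\left(\frac1q+\frac1{\log(2N\kappa)}\sqrt{\frac{\kappa}{1+dm}}+\frac1q\sqrt{\frac{\kappa}{N(1+m)}}\right).$$
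*This holds even if the placement, including the choice of non-private examples, depends on the entire dataset.*

The required dimension is only logarithmic in $B$. Theorem 2 thus covers messages of any fixed polynomial length in $D$, including those of Theorem 1. Hence the optimal number of rounds is $\tilde\Theta(\Gamma)$.

Comparing the last two terms of (1) gives a design rule: replication helps only up to $d\approx\max\{1,q^2N\}$. Beyond that point, training can be accelerated only by disclosing more examples.

The following corollaries use the ranges of $\varepsilon$ and $D$ in Theorem 2. The first compares sharing with the IID setting of [1], in which the data is shuffled uniformly among the clients.

**Corollary 1.** *On shuffled data without sharing, every $\varepsilon$-accurate protocol needs $\tilde\Omega(\Gamma_{\rm IID})$ rounds, where*
$$\Gamma_{\rm IID}=\frac1q+\sqrt{\frac\kappa n}+\frac1q\sqrt{\frac\kappa M}.$$
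*On arbitrary data, we have $\Gamma=O(\Gamma_{\rm IID})$ whenever*
$$dc\ge\frac12\qquad\text{and}\qquad c\ge\min\Big\{\frac12,\frac1{q^2N}\Big\}.$$
*If $m\ge1$ and $\kappa\ge M$, both conditions are necessary for $\Gamma=O(\Gamma_{\rm IID})$, up to constant factors.*

For fixed $p$ and $n\ge N$, disclosing an $O(1/N)$ fraction of the data therefore removes the worst-case cost of heterogeneity, up to logarithmic factors. The second corollary treats classical gradient coding, where nothing is private.

**Corollary 2.** *Let $c=1$ and $d+1\le N/2$, and suppose that $\lceil d/2\rceil$ divides $N$. The optimal number of rounds is*
$$\tilde\Theta\left(\frac{1+\sqrt{\kappa/M}}{\min\{1,dq\}}+\sqrt{\frac{\kappa}{dn}}\right).$$

When everything may be copied, replication raises the effective participation from $q$ to $\min\{1,dq\}$. When half of the data is private, this benefit disappears: no term of (1) that contains $q$ depends on $d$.

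### B. Synthetic Data Sharing

Suppose now that examples belong to a finite set $\mathcal Z$, and that the map from examples to losses is known to everyone. In a *synthetic protocol*, each client publishes $m$ elements of $\mathcal Z$ before training, simultaneously with the other clients. These elements may be any randomized function of its dataset, and they are seen by the server and all clients. This includes generated, mixed, distilled, and coded examples. The next theorem is proved in Appendix C.

**Theorem 3.** *Let $1\le m\le n/2$, $\kappa\ge CNm$, and $N\ge C\log\kappa$. For every $B\ge1$ there are a set $\mathcal Z$ and associated losses, in dimension $\operatorname{poly}(M,\kappa,1/q)\log(2B)$, for which every $\frac15$-accurate synthetic protocol satisfies*
$$R\ge\frac1{Cq}\sqrt{\frac{\kappa}{Nm}}.$$

Theorem 1 with $d=N-1$ matches this bound using random raw examples. Synthetic data may protect individual records, but in the worst case it saves at most logarithmic factors in rounds over a random sample of the same size.

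Both converses hide a path in a chain of convex losses. Splitting a chain among several functions follows [13], [15], [16], and the use of exponentially many nearly orthogonal directions resembles [21]. Overlapping datasets are handled by a moment version of the pointer jumping argument of Viola and Wigderson [22]. Synthetic data is handled by density-restoring partitions [23], [24], which were applied to pointer chasing in [25].

## V. Conclusion

We determined the round complexity of convex privacy-flexible FL, up to logarithmic factors, when at least half of the data is private. Random sharing is optimal, and its benefit depends on two counts: the examples disclosed in total and the examples received per client.

The converses concern worst-case losses whose descriptions are much longer than the messages, so special models such as logistic regression may admit faster protocols. The exact logarithmic factors, the transition between (1) and Corollary 2 as $c\to1$, and non-convex losses are not settled here.

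## References

[1] O. Makkonen, S. Niemelä, C. Hollanti, and S. Kas Hanna, "Approximate gradient coding for privacy-flexible federated learning with non-IID data," arXiv:2404.03524, 2024.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] T. Li et al., "Federated optimization in heterogeneous networks," *MLSys*, 2020.

[4] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[5] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[6] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," arXiv:2407.07084, 2024.

[7] Y. Zhao et al., "Federated learning with non-IID data," arXiv:1806.00582, 2018.

[8] J. Goetz and A. Tewari, "Federated learning via synthetic data," arXiv:2008.04489, 2020.

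[9] B. Li, Y. Esfandiari, M. N. Schmidt, T. S. Alstrøm, and S. U. Stich, "Synthetic data shuffling accelerates the convergence of federated learning under data heterogeneity," *TMLR*, 2024.

[10] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[11] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE JSAIT*, 2020.

[12] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, vol. 18, 2018.

[13] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[14] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

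[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[17] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[18] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[19] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[20] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch prox," *COLT*, 2017.

[21] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[22] E. Viola and A. Wigderson, "One-way multiparty communication lower bound for pointer jumping with applications," *Combinatorica*, 2009.

[23] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

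[24] S. Coretti, Y. Dodis, S. Guo, and J. Steinberger, "Random oracles and non-uniformity," *EUROCRYPT*, 2018.

[25] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," *ITCS*, 2025.

[26] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NeurIPS*, 2011.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Suppose that client $i$ can evaluate the gradient of a convex $\gamma$-smooth function $\phi_i$. Let $\Phi=\frac1N\sum_i\phi_i+\frac\sigma2\|\cdot-z\|^2$ and $\delta\in(0,1)$. From any $x_0$, the server can find $x$ with $\mathbb E\Phi(x)-\min\Phi\le\delta(\Phi(x_0)-\min\Phi)$ in an expected number of rounds*
$$O\left(\Big(\frac1q+\sqrt{\frac\gamma\sigma}+\frac1q\sqrt{\frac{\gamma}{\sigma N}}\Big)\log(2N)\log\frac2\delta\right).$$

*Proof.* By [12, Sec. 5], Katyusha with batch size $b\in[N]$ attains this accuracy after
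$$O\Big(\big(1+\tfrac bN\sqrt{\gamma/\sigma}+\sqrt{\gamma/(\sigma N)}\big)\log\tfrac2\delta\Big)$$
epochs. An epoch evaluates all $N$ gradients at a snapshot point and then takes $\lceil N/b\rceil$ steps. Each step uses the gradients of $b$ independent uniformly drawn functions at the current point and at the snapshot.

Take $b=\max\{1,\lfloor qN\rfloor\}$. Collecting a snapshot takes $O(\log(2N)/q)$ expected rounds. For a step, the server repeats its request until one round has at least $b$ replies. Each attempt succeeds with probability at least $\frac12\min\{1,qN\}$, so the steps of an epoch take $O(1/q)$ expected rounds.

Given its size, the active set is uniform. The server draws $b$ independent uniform labels from $[N]$ and maps the distinct labels to active clients by a uniformly random injection. This produces $b$ independent uniform clients. The lemma now follows from $b/N\le q+1/N$. ∎

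If $dm<6\ln(40N)$, apply Lemma 1 to $\mathcal L$ with $\gamma=1$, $\sigma=1/\kappa$, and $\delta=\varepsilon^2/(10\kappa^2)$. Since $\mathcal L(0)-\min\mathcal L\le\kappa/2$, this gives $\mathbb E\|\hat\beta-\beta^*\|^2\le\varepsilon^2/10$. Since $m\le dm=O(\log N)$, it takes $\tilde O(\Gamma)$ expected rounds. Markov's inequality and the precision argument in Step 5 below finish this case. From now on, $dm\ge6\ln(40N)$.

Every nonnegative $\theta$-smooth function $b$ satisfies
$$\|\nabla b(x)\|^2\le2\theta\, b(x),\qquad b(x)\le2b(x')+\theta\|x-x'\|^2. \tag{2}$$
The first inequality follows by taking a gradient step. The second follows from the first and the quadratic upper bound at $x'$.

**Lemma 2.** *Let $\Psi$ be a quadratic function with positive definite Hessian, and use this Hessian to define the inner product, norm, and gradients. Let $F_1,\dots,F_M$ be independent random convex functions, each $\frac1{24}$-smooth and drawn from a finite family. Put $F=\sum_jF_j$, $\bar F=\mathbb EF$, and $H=\bar F+\Psi$. For a fixed point $U_0$, let $\hat U$ minimize*
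$$\hat H(U)=F(U)+\langle\nabla\bar F(U_0)-\nabla F(U_0),U\rangle+\Psi(U).$$
*Then $\mathbb EH(\hat U)-\min H\le\frac14(H(U_0)-\min H)$.*

*Proof.* Let $\theta=1/24$, and translate the minimizer of $H$ to $0$. Define
$$b_j(U)=F_j(U)-F_j(0)-\langle\nabla F_j(0),U\rangle\ge0 .$$
Put $\bar b_j=\mathbb Eb_j$, $b=\sum_jb_j$, and $\bar b=\sum_j\bar b_j$. Also put $\zeta_j=\nabla b_j(U_0)-\nabla\bar b_j(U_0)$ and $\zeta=\sum_j\zeta_j$. Then
$$H(U)-\min H=\bar b(U)+\tfrac12\|U\|^2,\qquad \hat H(U)=b(U)-\langle\zeta,U\rangle+\tfrac12\|U\|^2+\text{const}.$$
By independence and (2),
$$v:=\mathbb E\|\zeta\|^2=\sum_j\mathbb E\|\zeta_j\|^2\le2\theta\,\bar b(U_0).$$
Optimality gives $\nabla b(\hat U)+\hat U=\zeta$, and convexity gives $b(\hat U)\le\langle\nabla b(\hat U),\hat U\rangle$. Hence $b(\hat U)+\|\hat U\|^2\le\langle\zeta,\hat U\rangle$, which implies
$$\mathbb E\big[b(\hat U)+\tfrac12\|\hat U\|^2\big]\le v/2. \tag{3}$$

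Let $\hat U^j$ minimize $\hat H$ with the term $b_j-\langle\zeta_j,\cdot\rangle$ removed. This point is independent of $F_j$. By strong convexity and (2),
$$e_j:=\mathbb E\|\hat U-\hat U^j\|^2\le\mathbb E\|\nabla b_j(\hat U)-\zeta_j\|^2\le4\theta\,\mathbb Eb_j(\hat U)+2\,\mathbb E\|\zeta_j\|^2 .$$
Using (2), then independence, and then (2) again, we get
$$\mathbb E\bar b_j(\hat U)\le2\,\mathbb E\bar b_j(\hat U^j)+\theta e_j=2\,\mathbb Eb_j(\hat U^j)+\theta e_j\le4\,\mathbb Eb_j(\hat U)+3\theta e_j .$$
Summing over $j$ and applying (3) gives
$$\mathbb EH(\hat U)-\min H\le(4+12\theta^2)\tfrac v2+6\theta v\le3v\le\tfrac14\bar b(U_0).\qquad∎$$

*Step 1: The samples.* The sets $A_j^s$ are independent, and each nonempty one is a uniform $r$-subset of $[N]$. The number of marked clients of an example is binomial with mean $d/S$. It is at least $r$ with probability at least $\frac12\min\{1,d/S\}$ and at most $d/(Sr)$. Consequently,
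$$\rho\ge\frac c{4S^2},\qquad \rho r\ge\frac{cd}{8S^2},\qquad S\rho\le\frac c2,\qquad S\rho r\le\frac{cd}2. \tag{4}$$
The expected number of selections is at most $cM/2$, and each client lies in at most $dm/2$ of the sets $A_j^s$ in expectation. By the Chernoff bound and $cM\ge dm$, the scheme aborts with probability at most $(N+1)e^{-dm/6}\le1/20$. We analyze the scheme without the abort and add this probability at the end.

*Step 2: One stage.* Fix $y$ independently of the samples, and let $P(\beta)=f(\beta)+\frac\nu2\|\beta-z\|^2$. The minimizer of $P$ is $\operatorname{prox}(y)$. Condition on the stages before stage $s$, so that $w$ is fixed, and put $\Delta=P(w)-\min P$.

For $U=(u_1,\dots,u_N)$ with mean $\bar u$, define
$$\Psi(U)=\frac\nu2\|\bar u-z\|^2+\frac\gamma{2N}\sum_i\|u_i-\bar u\|^2,\qquad F_j(U)=\frac1{\rho Mr}\sum_{i\in A_j^s}f_j(u_i).$$
For any direction $(\delta_1,\dots,\delta_N)$ with mean $\bar\delta$, the choice of $\lambda$ and $\gamma$ gives
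$$\frac1{\rho Mr}\sum_{i\in A_j^s}\|\delta_i\|^2\le\frac{2\|\bar\delta\|^2}{\rho M}+\frac2{\rho Mr}\sum_i\|\delta_i-\bar\delta\|^2\le\frac1{24}\Big(\nu\|\bar\delta\|^2+\frac\gamma N\sum_i\|\delta_i-\bar\delta\|^2\Big).$$
Thus Lemma 2 applies. Since $\Pr[i\in A_j^s]=\rho r/N$, we have $\bar F(U)=\frac1N\sum_if(u_i)$. By convexity $H(U)\ge P(\bar u)$, with equality when all $u_i$ agree. Hence $\min H=\min P$.

Take $U_0=(w,\dots,w)$, so that $\hat H(U)=\frac1N\sum_iG_i(u_i)+\Psi(U)$. By Lemma 2, the mean $\hat u$ of $\hat U$ satisfies
$$\mathbb EP(\hat u)-\min P\le\Delta/4. \tag{5}$$

To relate $\hat H$ to $\Phi$, consider
$$\frac1N\sum_i\Big(G_i(u_i)+\frac\gamma2\|u_i-x\|^2\Big)+\frac\sigma2\|x-z\|^2 .$$
Minimizing over $U$ gives $\Phi(x)$. Since $1/\gamma+1/\sigma=1/\nu$, minimizing over $x$ gives $\hat H(U)$, attained at $x=\Pi^{-1}(\bar u)$. It follows that $\min\Phi=\min\hat H$, that $\hat x=\Pi^{-1}(\hat u)$ minimizes $\Phi$, and that $\Phi(\Pi^{-1}(w))\le\hat H(U_0)$.

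The derivative of $\hat H$ at $U_0$ in the direction $(\delta_i)$ is $\langle\nabla P(w),\bar\delta\rangle$. The function $P$ is $(1+\nu)$-smooth, and $(1+\nu)/\nu\le2\kappa$. Therefore
$$\hat H(U_0)-\min\hat H\le\frac{\|\nabla P(w)\|^2}{2\nu}\le2\kappa\Delta .$$
Since $\sigma\ge\nu$, the output $x$ of Katyusha satisfies $\mathbb E\|x-\hat x\|^2\le\Delta/(32\kappa\nu)$. The map $\Pi$ is $2$-Lipschitz because $\gamma\ge2\nu$. By (2) and (5),
$$\mathbb EP(\Pi(x))-\min P\le\frac\Delta2+4(1+\nu)\,\mathbb E\|x-\hat x\|^2\le\frac34\Delta .$$
After $S$ stages, the inner loop thus returns $w$ with
$$\mathbb E\|w-\operatorname{prox}(y)\|^2\le2\kappa\,(3/4)^S\,\|y-\operatorname{prox}(y)\|^2. \tag{6}$$

*Step 3: The outer loop.* Consider the *ideal* run, which uses the same grid shifts but rounds the exact proximal points. The function
$$E(y)=\min_\beta\ \mathcal L(\beta)+\tfrac\lambda2\|\beta-y\|^2$$
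is $\lambda$-smooth and $\mu$-strongly convex with $\mu=g\lambda\ge1/(2\kappa)$. Its minimizer is $\beta^*$, and $\operatorname{prox}(y)=y-\nabla E(y)/\lambda$.

The ideal run is therefore Nesterov's method on $E$, with step size $1/\lambda$ and gradient errors $e_t$ of norm at most $\lambda\eta\sqrt D$. For this method, [26, Prop. 4] states that
$$E(\beta_t)-\min E\le(1-\sqrt g)^t\Big(\sqrt{2(E(0)-\min E)}+\sqrt{2/\mu}\sum_{i\le t}\|e_i\|(1-\sqrt g)^{-i/2}\Big)^2 .$$
With $E(0)-\min E\le\kappa/2$, this gives
$$\|\beta_t-\beta^*\|\le2\kappa(1-\sqrt g)^{t/2}+4\kappa t\lambda\eta\sqrt D .$$
Hence $\|\beta_K-\beta^*\|\le\varepsilon$, and $\|\beta_t-\beta^*\|\le3\kappa$ for all $t\le K$. In particular, $\|y_t-\operatorname{prox}(y_t)\|\le\|y_t-\beta^*\|\le9\kappa$.

The ideal points $y_t$ depend only on the data and the shifts, so (6) applies at each of them. A freshly shifted grid rounds two points $a,a'$ differently with probability at most $\sqrt D\|a-a'\|/\eta$. If the real run ever leaves the ideal run, then at the first such iteration its inner loop started from an ideal point. By a union bound, the two runs differ with probability at most
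$$K\cdot\frac{\sqrt D}\eta\cdot9\kappa\sqrt{2\kappa}\,(3/4)^{S/2}.$$
By (4), $\lambda\le192S^2$. The factor before $(3/4)^{S/2}$ is thus polynomial in $\kappa,D,S,1/\varepsilon$, and the bound is at most $1/20$ when the constant in $S$ is large enough.

*Step 4: The number of rounds.* We have $\gamma/\sigma\le\gamma/\lambda\le4+N/r$. By Lemma 1, one stage takes $\tilde O(1/q+\sqrt{\gamma/\lambda})$ expected rounds, including the collection of $\nabla f(w)$. There are $KS=\tilde O(\sqrt{\lambda\kappa})$ stages. By (4), the expected total is
$$\tilde O\Big(\frac{\sqrt{\lambda\kappa}}q+\sqrt{\gamma\kappa}\Big)=\tilde O\Big(\frac1q+\frac1q\sqrt{\frac\kappa{Nm}}+\sqrt{\frac\kappa{dm}}\Big)=\tilde O(\Gamma).$$
Stopping at ten times this bound adds at most $1/10$ to the failure probability.

*Step 5: Finite precision.* Fix the coins and the stragglers. The inner loop consists of polynomially many affine operations, gradient evaluations, and proximal maps. Their coefficients, Lipschitz constants, and values at zero are polynomially bounded in $M,\kappa,S$. Both the norms of the vectors and the amplification of rounding errors are therefore at most $\exp(\operatorname{poly}(M,\kappa,S))$.

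Polynomially many bits per coordinate then keep the change in $w$ below $\eta/(100K\sqrt D)$. This adds at most $1/100$ to the probability in Step 3. The total failure probability is below $1/3$. ∎

## Appendix B: Proof of Theorem 2

Symbols introduced in Section III and Appendix A are reused here with new meanings.

### A. Convex losses that hide a path

For an integer $k\le M$, let
$$T=\max\big\{1,\big\lfloor\sqrt{\kappa/(128k)}\big\rfloor\big\}. \tag{7}$$
Take subsets $\mathcal V_0,\dots,\mathcal V_T$ of a finite set $\mathcal V$, *tables* $\pi_t:\mathcal V_{t-1}\to\mathcal V_t$, and a root $V_0\in\mathcal V_0$. The tables define a path $V_t=\pi_t(V_{t-1})$.

Fix unit vectors $a_v$, $v\in\mathcal V$, with $|\langle a_u,a_v\rangle|\le1/(8T)$ for $u\ne v$. Random sign vectors show that they exist in dimension $O(T^2\log(2|\mathcal V|))$.

For $x=(x_1,\dots,x_T)$ and $\mathcal U\subseteq\mathcal V_{t-1}$, let $\ell_{t,\mathcal U}(x)=\frac14\operatorname{dist}(x,\mathcal C_{t,\mathcal U})^2$, where for $t\ge2$
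$$\mathcal C_{t,\mathcal U}=\Big\{x:\ \langle x_{t-1},a_v\rangle-\langle x_t,a_{\pi_t(v)}\rangle\le\frac1{4T}\ \text{ for all }v\in\mathcal U\Big\}.$$
The set $\mathcal C_{1,\mathcal U}$ is $\{x:\langle x_1,a_{V_1}\rangle\ge1\}$ if $V_0\in\mathcal U$, and the whole space otherwise.

Each $\ell_{t,\mathcal U}$ is convex and $\frac12$-smooth. It involves only $x_{t-1},x_t$, and it is determined by the restriction of $\pi_t$ to $\mathcal U$. A sum with at most one such function for each $t$ is therefore $1$-smooth. Its gradient at $0$ has norm at most $1/2$.

**Lemma 3.** *Partition each $\mathcal V_{t-1}$ into blocks $\mathcal U$, and let $\omega\ge1/(2k)$. The minimizer of*
$$\omega\sum_{t,\,\mathcal U}\ell_{t,\mathcal U}(x)+\frac{\|x\|^2}{2\kappa} \tag{8}$$
*is $x_t^*=\alpha_ta_{V_t}$, where $\alpha_t\ge\frac15\min\{1,\kappa/k\}$. If $\kappa\ge128k$, then $\alpha_t\ge\frac12$. Moreover, if some $v\ne V_t$ maximizes $\langle x_t,a_v\rangle$ over $\mathcal V_t$, then $\|x_t-x_t^*\|\ge\alpha_t/2$.*

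*Proof.* For $\alpha\in\mathbb R^T$, put $\delta_1=(1-\alpha_1)_+$ and $\delta_t=(\alpha_{t-1}-\alpha_t-\frac1{4T})_+$ for $t\ge2$. Define
$$G(\alpha)=\frac\omega4\delta_1^2+\frac\omega8\sum_{t\ge2}\delta_t^2+\frac{\|\alpha\|^2}{2\kappa}.$$
Keeping only the constraints on the path shows that (8) is at least $G(\alpha)$ at $\alpha_t=\langle x_t,a_{V_t}\rangle$.

Equality holds when $x_t=\alpha_ta_{V_t}$ with $\alpha\in[0,1]^T$. Indeed, all such points satisfy the constraints off the path, by near-orthogonality. The projection of such a point onto one path constraint is again such a point. Clipping to $[0,1]$ does not increase $G$, so the minimizer $\alpha$ of $G$ lies in $[0,1]^T$ and gives the minimizer of (8).

Suppose $\kappa\ge128k$. From $G(\alpha)\le G(1,\dots,1)=T/(2\kappa)$ and the Cauchy–Schwarz inequality,
$$\sum_t\delta_t\le\frac{2T}{\sqrt{\omega\kappa}}\le\frac14 .$$
Hence $\alpha_t\ge1-\frac14-\frac14=\frac12$. If $\kappa<128k$, then $T=1$ and $\alpha_1=(1+\frac2{\omega\kappa})^{-1}\ge\frac15\min\{1,\kappa/k\}$.

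Finally, $\langle x_t,a_v-a_{V_t}\rangle\ge0$ implies $\|x_t-x_t^*\|\ge\frac{\alpha_t}2\|a_v-a_{V_t}\|\ge\frac{\alpha_t}2$. ∎

We call a maximizer of $\langle x_t,a_v\rangle$ the node *decoded* from $x_t$.

### B. Pointer jumping with overlapping inputs

A *random tree* has layers $\mathcal V_t=[Q]^t$. Each table $\pi_t$ appends an independent uniform digit to each node of $\mathcal V_{t-1}$. The next lemma is a version of the lower bound in [22], in the small-probability form that we need.

**Lemma 4.** *Players $1,\dots,T$ speak once each, in this order. Player $t$ sees the earlier messages and every table of a random tree except $\pi_t$. The messages have fixed lengths with sum at most $u$, where $u\ge1$ is an integer. Then any function of the messages equals the last digit of $V_T$ with probability at most $5uT/Q$.*

*Proof.* Fix $z>0$. Consider the same game with $t$ players on $s$ independent trees of depth $t$. Each player misses its own layer in every tree, the total message length is any number $L$, and one guess is made per tree. Let $Z=(1+z)^{\#\text{correct guesses}}$. We claim that
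$$\mathbb EZ\le2^{L/u}(1+zu/Q)^{st}. \tag{9}$$
For $t=1$ the guesses are constants, so $\mathbb EZ=(1+z/Q)^s$.

Let $t\ge2$. Write $V\in[Q]^s$ for the first digits and $X$ for the other tables. Let $V^1,\dots,V^u$ be independent copies of $V$. The first message has some length $L_1$ and depends only on $X$. Let $Z_\mu$ be the value of $Z$ when that message is replaced by the string $\mu$. Jensen's inequality gives
$$(\mathbb EZ)^u\le\mathbb E\prod_{a=1}^uZ(X,V^a)\le\sum_{\mu\in\{0,1\}^{L_1}}\mathbb E\prod_{a=1}^uZ_\mu(X,V^a).$$

Fix $\mu$ and $V^1,\dots,V^u$. Among the $su$ first digits, let $Y$ count those that repeat the digit of an earlier copy in the same tree. The other $su-Y$ digits point to distinct subtrees of depth $t-1$. Fix all tables outside these subtrees. By running the $u$ executions together, players $2,\dots,t$ play the game on these subtrees with total length $u(L-L_1)$. By induction,
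$$\mathbb E_X\prod_aZ_\mu(X,V^a)\le(1+z)^Y\,2^{L-L_1}(1+zu/Q)^{su(t-1)} .$$
Each digit is a repeat with conditional probability at most $u/Q$, so $\mathbb E(1+z)^Y\le(1+zu/Q)^{su}$. Summing over $\mu$ and taking the $u$-th root proves (9).

Now take $s=1$, $t=T$, $L\le u$, and $z=Q/(uT)$. Then $1+z\Pr[\text{correct}]\le2e<6$. ∎

### C. A converse for general placements

Let $\mathcal K=\{2,\dots,N\}\cup\{N,2N,\dots,nN\}$. For $k\in\mathcal K$, assign $k$ *types* to the examples as follows.

- If $k\le N$, give each type to all examples of $\lfloor N/k\rfloor$ clients.
- If $k=Nk_0$, give each client $k_0$ types of its own, with $\lfloor n/k_0\rfloor$ examples of each.

The remaining examples have zero loss. Every type makes up the same fraction $\omega\ge1/(2k)$ of the data, and no client owns more than $k/2$ types.

**Proposition 1.** *Let $\varepsilon$ and $D$ be as in Theorem 2, let $k\in\mathcal K$ and $h\in[N]$, and define $T$ by (7). Suppose that in every placement a protocol may use, any $h$ clients together store at most $3k/4$ types. If the protocol is $\varepsilon$-accurate, then*
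$$R>\max\Big\{\frac{hT}{80qN},\ \frac T{\lceil\log_{4/3}(2NT)\rceil}\Big\}.$$

*Proof.* Suppose that $R$ is at most one of these two quantities. A *schedule* consists of a placement and the active sets of all $R$ rounds. There are at most $2^{N(M+R)}$ schedules. Call a schedule *regular* if its placement satisfies the hypothesis and it has at most $10qNR$ replies. By Markov's inequality, the actual schedule is regular with probability at least $9/10$.

Fix a regular schedule and a *word* in $[k]^T$, which assigns a type to each layer. Set $\tau_0=0$. For a client $i$ active in round $r$, let $t(i,r)$ be the first layer after $\tau_{r-1}$ whose type $i$ does not store, or $T+1$ if there is none. Set
$$\tau_r=\max\big\{\tau_{r-1},\ \max_it(i,r)-1\big\}.$$
Call the word *unfinished* if $\tau_R<T$.

*Step 1: A uniformly random word is unfinished with probability at least $1/8$.* First suppose $R\le T/L$, where $L=\lceil\log_{4/3}(2NT)\rceil$. Some client stores the types of $L$ consecutive layers with probability at most $NT(3/4)^L\le1/2$. Otherwise $\tau_R\le R(L-1)<T$.

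Now suppose $R\le hT/(80qN)$. List the replies in time order. There are at most $hT/8$ of them. Put $b_0=1$, and let $b_t$ be the first position at or after $b_{t-1}$ whose client stores the type of layer $t$. Put $b_t=\infty$ if there is none. If $\tau_R=T$, then $b_T<\infty$.

By the hypothesis, $b_t\ge b_{t-1}+h$ with probability at least $1/4$. The number of such $t$ has mean at least $T/4$ and is at most $T$. It is therefore at least $T/8$ with probability at least $1/8$. In that case $b_T>hT/8$, so $b_T=\infty$ and the word is unfinished.

*Step 2: The instance.* Draw $W=128N(M+R)$ independent words. By Hoeffding's inequality, a fixed regular schedule leaves fewer than $W/16$ of them unfinished with probability at most $e^{-N(M+R)}$. We can thus fix $W$ words such that *every* regular schedule leaves at least $W/16$ of them unfinished.

Give each word $w$ an independent random tree with
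$$Q=50\,uTW\,2^{N(M+R)},\qquad u=N(R+1)B .$$
Let $\ell_t^w$ be the function $\ell_{t,\mathcal V_{t-1}}$ of that tree. Write $\beta=(x^1,\dots,x^W)/\sqrt W$. An example of type $a$ has the loss
$$\frac1W\sum_{(w,t):\ \text{layer }t\text{ of word }w\text{ has type }a}\ell_t^w(x^w).$$
These losses satisfy the assumptions of Section II, and $\mathcal L$ is the average of $W$ objectives of the form (8). Since $R\le T/q$, the dimension is $O(WT^4\log Q)\le\operatorname{poly}(M,\kappa,1/q)\log(2B)$. Larger dimensions are obtained by adding unused coordinates.

*Step 3: Unfinished words are not decoded.* Fix the coins, a regular schedule, a word that it leaves unfinished, and the trees of all other words. Run the protocol with this schedule imposed, defining replies arbitrarily on views that the protocol never produces.

Assign the reply of client $i$ in round $r$ to player $t(i,r)$. This player can compute the reply, because client $i$ stores no example that depends on that player's table. Moreover,
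$$\tau_{r-1}+1\le t(i,r)\le\tau_r+1\le T .$$
All replies from earlier rounds thus belong to the same or earlier players, and we obtain a game as in Lemma 4. Hence the server's output decodes the node $V_T$ of this word with probability at most $5uT/Q$.

Take a union bound over all regular schedules and all words. With probability at least $9/10$, no regular schedule leads to a correct decoding of any word that it leaves unfinished. This event covers the actual schedule whenever it is regular, however it depends on the data.

With probability at least $4/5$, at least $W/16$ words are therefore decoded incorrectly. Lemma 3 then gives
$$\|\hat\beta-\beta^*\|\ge\tfrac1{40}\min\{1,\kappa/M\}>\varepsilon .$$
So for some choice of the trees, the protocol succeeds with probability at most $1/5$. ∎

### D. Completing the proofs

*Proof of Theorem 2.* We apply Proposition 1 twice.

First take $k=N\max\{1,2m\}$ and $h=\max\{1,\lfloor N/4\rfloor\}\ge N/8$. If $N\ge4$, any $h$ clients own at most $k/4$ types, and at most $Nm\le k/2$ types are copied. If $N<4$, one client stores at most $k/N+dm\le(N+1)k/(2N)\le3k/4$ types. Hence $R>T/(640q)$, which gives the first and third terms.

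Next take $h=1$, and let $k$ be the smallest element of $\mathcal K$ that is at least $\min\{4(1+dm),M\}$. Then $k\le8(1+dm)$. If $k\ge4(1+dm)$, a client stores at most $k/2+dm\le3k/4$ types. Otherwise $k=M$, and a client stores at most $n+dm\le3M/4$ types. This gives the second term. ∎

*Proof of Corollary 1.* After a shuffle, every client stores $n$ examples. Apply Proposition 1 with $k=M$ and $h=\max\{1,\lfloor N/4\rfloor\}$. Apply it again with $h=1$ and the smallest $k\in\mathcal K$ satisfying $k\ge2n$, for which $k\le4n$. Together these give $\tilde\Omega(\Gamma_{\rm IID})$.

Sufficiency of the two conditions follows by substitution in (1). For necessity, let $m\ge1$ and $\kappa\ge M$. Up to constant factors,
$$\frac{\Gamma}{\sqrt{\kappa/n}}=\max\Big\{\frac1{\sqrt{dc}},\frac1{q\sqrt{cN}}\Big\},\qquad \frac{\Gamma_{\rm IID}}{\sqrt{\kappa/n}}=\max\Big\{1,\frac1{q\sqrt N}\Big\}.$$
If $q^2N\ge1$, then $\Gamma=O(\Gamma_{\rm IID})$ forces $dc=\Omega(1)$ and $c=\Omega(1/(q^2N))$. If $q^2N<1$, it forces $c=\Omega(1)$, and hence $dc=\Omega(1)$. ∎

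*Proof of Corollary 2.* Each client stores at most $(d+1)n\le M/2$ examples. Proposition 1 with $k=M$ and $h=\lfloor N/(2d+2)\rfloor$ gives $R=\Omega((1+\sqrt{\kappa/M})/(dq))$. The second choice of $k$ in the proof of Theorem 2 remains valid and gives $R=\tilde\Omega(1+\sqrt{\kappa/(dn)})$. Since $dn\le M$, these two bounds imply the claimed lower bound.

For the upper bound, split the clients into groups of size $g=\lceil d/2\rceil$ and pool the data within each group. A group acts as one client that owns $gn$ examples and is active with probability $1-p^g=\Theta(\min\{1,dq\})$. Apply Theorem 1 to the groups, with privacy parameter $1$ and replication factor $1$. Each client receives at most $(2g-1)n\le dn$ copies. ∎

## Appendix C: Proof of Theorem 3

Let $k=2mN$ and define $T$ by (7). By the assumptions, $T$ exceeds any required absolute constant and $N\ge C\log T$. Suppose that $R\le T/(320q)$. We show that the protocol fails on a random instance. Fix its coins.

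*Step 1: The instance.* Put $F=8R(B+2)$. Choose a multiple $Q$ of $2m$ such that, with $\Delta=\lceil\log_2Q\rceil$,
$$Q^{1/8}\ge200\,M(R+1)(F+1)\,T\Delta^T. \tag{10}$$
This is possible with $\log Q=O(T^2+\log(M(R+1)B))$.

All layers equal $[Q]$ and are divided into the same $2m$ blocks of equal size. Client $i$ has an independent uniformly random table $g_i:[Q]\to[Q]$. The *owner* of step $t$ is the client $i(t)\in[N]$ with $i(t)\equiv t\pmod N$. Set $\pi_t=g_{i(t)}$ and $V_0=1$. Thus step $t$ reads the *entry* $V_{t-1}$ of its owner's table.

For each block $\mathcal U$, client $i$ owns $\lfloor n/(2m)\rfloor$ copies of the example $(i,\mathcal U,g_i|_{\mathcal U})$, whose loss is $\sum_{t:\,i(t)=i}\ell_{t,\mathcal U}$. Its other examples equal a null example with zero loss. The objective is (8), in dimension $O(T^3\log Q)$.

The set of possible examples has size $|\mathcal Z|=1+2mNQ^{Q/(2m)}$. By (10), the publication of a client takes at most $|\mathcal Z|^m\le Q^{0.55Q}$ values.

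*Step 2: Dense sets.* Let $\mathcal X\subseteq[Q]^Q$ be a set of tables, with some entries declared *fixed* and constant on $\mathcal X$. Call $\mathcal X$ *$\theta$-dense* if every assignment to every set $J$ of unfixed entries is matched by at most a fraction $Q^{-\theta|J|}$ of $\mathcal X$.

Any such set can be partitioned into $\theta$-dense parts, as in [23]. Let $\mathcal R$ be the set of tables not yet assigned to a part. Choose an inclusion-maximal set $J$ of unfixed entries, possibly empty, with an assignment matched by at least a fraction $Q^{-\theta|J|}$ of $\mathcal R$. Split off the matching tables as a part, declare $J$ fixed in it, and repeat. Each part is $\theta$-dense by maximality.

For each client we maintain a set of possible tables, initially $[Q]^Q$. After each of its messages, we restrict this set to the tables consistent with the message, partition the result, and keep the part containing $g_i$. We use $\theta=1/4$ after the offline publication and $\theta=1/8$ after each reply.

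The *state* consists of the messages, active sets, and parts so far. Given the state, the tables are independent and uniform on their parts.

Consider one update for a message with at most $\Lambda$ values, and put $\delta=1/(200N(R+1))$. The restriction keeps less than a fraction $\delta/\Lambda$ of the set with probability at most $\delta$. The part containing $g_i$ is split off when less than a fraction $\delta$ of the restricted set remains with probability at most $\delta$. Except with probability $1/100$, all updates therefore satisfy
$$|\mathcal X_{\rm new}|\ge\delta^2\Lambda^{-1}Q^{-\theta|J|}\,|\mathcal X_{\rm old}|, \tag{11}$$
where $J$ is the set of newly fixed entries. By (10), $\delta\ge1/Q$.

For the offline update, (11) gives $Q^{-|J|}\ge Q^{-2-0.55Q-|J|/4}$. Hence **each client fixes at most $3Q/4$ entries offline**.

Now let $J$ be the set of all entries that a client fixes during training. Its offline part is $\frac14$-dense, so its final part is at most a fraction $Q^{-|J|/4}$ of its offline part. Multiplying (11) over its replies gives
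$$Q^{-|J|/4}\ge(Q^{-2}2^{-B})^R\,Q^{-|J|/8}.$$
Hence **each client fixes at most $F$ entries during training**.

Finally, except with probability $NQ/\Delta!\le1/100$, every value has at most $\Delta$ preimages under every $g_i$.

*Step 3: Many steps remain hidden.* Call a step *hidden* if its entry is not fixed offline. Call it *even* if its owner has an even index. There are at least $T/4$ even steps, and any $N-1$ consecutive steps include at least $\lfloor N/2\rfloor-1$ of them.

Condition on the tables of the even clients. These determine which of their entries are fixed offline. Generate the tables of the odd clients along the path, using an independent uniform value $U_t$ whenever step $t$ reads a new entry of such a table.

Each even step $t$ follows a step with an odd owner. Its entry is therefore $U_{t-1}$, unless the path reads some entry twice. The latter event has unconditional probability at most $T^2/Q\le1/100$.

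For even steps $t$, consider the events that $U_{t-1}$ is not fixed offline by client $i(t)$. These events are conditionally independent. When the offline bound of Step 2 holds for the even clients, each has probability at least $1/4$. Apply the Chernoff bound, together with the union bound $T(3/4)^{\lfloor N/2\rfloor-1}\le1/100$. Except with a further probability $2/100$, we obtain the following two properties.

1. At least $T/32$ steps are hidden.
2. Any $N-1$ consecutive steps include a hidden step.

The second property implies that consecutive hidden steps have different owners.

*Step 4: Hidden steps are passed one at a time.* The *frontier* is the first step whose entry is currently unfixed. It is a hidden step, and both the step and its entry are determined by the state.

Suppose that the frontier at the start of a round is $s$, with owner $i$. We say that a *skip* occurs if the next hidden step has a different owner and its entry is fixed by the end of this round.

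Condition on the state at the start of the round, the active set, and all tables except $g_i$. Because replies are simultaneous, this determines which entries the other clients have fixed by the end of the round. It also determines whether two bounds hold: each other client has fixed at most $F$ entries during training, and the offline-fixed entries of each table give every value at most $\Delta$ preimages.

Suppose that both bounds hold. For a skip to occur, $V_s$ must lead through offline-fixed entries to one of at most $NF$ known entries. At most $NFT\Delta^T$ values of $V_s$ do so. The table $g_i$ is still uniform on a $\frac18$-dense set, and $V_s$ is its value at a known unfixed entry. A skip thus has conditional probability at most $NFT\Delta^TQ^{-1/8}$. By (10) and a union bound over rounds, skips add at most $1/100$ to the exceptional probability.

Outside the exceptional events, the frontier advances by at most one hidden step per round. It advances only if its owner is active. The expected number of rounds in which the frontier's owner is active is at most $qR\le T/320$. By Markov's inequality, this number is below $T/32$ except with probability $1/10$. In that case a frontier still exists after round $R$.

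*Step 5: The output is inaccurate.* Condition on any final state that has a frontier $s$. The state determines the server's output, and hence the node decoded from its block $s$. By density, this node equals $V_s$ with probability at most $Q^{-1/8}\le1/100$.

The exceptional probabilities sum to less than $1/5$. Outside them, some node is decoded incorrectly, and Lemma 3 gives $\|\hat\beta-\beta^*\|\ge1/4$. Averaging over the coins, we conclude that every $\frac15$-accurate synthetic protocol has
$$R>\frac T{320q}=\Omega\Big(\frac1q\sqrt{\frac\kappa{Nm}}\Big).\qquad∎$$
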